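\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rb}{\mathbf{b}}
\newcommand{\rp}{\mathbf{p}}
\newcommand{\rj}{\mathbf{j}}

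\title{Semidefinite Programming Based Recovery of Near-Separable\\ Positive Semidefinite Matrix Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semidefinite (PSD) factorization writes the entries of a nonnegative matrix as $M_{ij}=\tr(A_iH_j)$, where the factors are $k$-by-$k$ PSD matrices. It is the noncommutative version of nonnegative matrix factorization (NMF), and it is the problem of inferring unknown quantum states and an unknown measurement from their statistics. It is intractable in general. In this paper, we show that separability, the assumption that makes NMF tractable, has a counterpart under which the PSD factors can be recovered in polynomial time. The algorithm preconditions the data with a minimum volume ellipsoid, learns the product of the hidden matrix algebra with a second semidefinite program, and reads off the factors from eigenvectors. It tolerates adversarial noise in every column up to a constant fraction of the smallest singular value of the hidden linear map, independently of $k$, of the size of the matrix and of the condition number. We also give a post-processing whose error is linear in the noise, and we prove that both error bounds have the optimal dependence on the noise level and on $k$.
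\end{abstract}

\section{Introduction}

A positive semidefinite (PSD) factorization of size $k$ of a matrix $M\in\R^{m\times n}_+$ is a family of $k$-by-$k$ PSD matrices $A_1,\dots,A_m,H_1,\dots,H_n$ such that $M_{ij}=\tr(A_iH_j)$ for all $i,j$. With diagonal factors, this is nonnegative matrix factorization (NMF). The general problem has two main sources; see the survey \cite{FGPRT}.
\begin{itemize}
\item In optimization, the PSD factorizations of the slack matrix of a polytope describe its semidefinite lifts \cite{FMPTW,GPT}.
\item In quantum information, $M_{ij}$ is the probability of outcome $i$ when the measurement $(A_i)$ is applied to the state $H_j$. Factoring $M$ calibrates the states and the measurement simultaneously; see, e.g., \cite{DBBT,Stark}.
\end{itemize}

Deciding whether a factorization of a given size exists is complete for the existential theory of the reals \cite{Sh17}, although it takes polynomial time for fixed $k$ \cite{Sh18}. The algorithms in use are local methods \cite{SV,VGG}, with no guarantee of finding the factors.

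For NMF, Arora et al.\ \cite{AGKM} found a way around hardness: the problem can be solved in polynomial time, and robustly, when the matrix is separable, that is, when every basis vector appears among the columns. The basis vectors are then the vertices of the convex hull of the normalized data. This reasoning fails for the PSD cone. The cone has infinitely many extreme rays, a column of any rank can be a vertex of the data, and even a list of the rank-one columns does not give their factors. However, one tool for separable NMF does not rely on vertices: the ellipsoidal preconditioning of Gillis and Vavasis \cite{GV}. Starting from it, we obtain a provable algorithm for PSD factorization.

\subsection{Near-Separable PSD Factorization}

Let $\F$ be $\R$ or $\C$, let $d=\dim_\R\F$, and let $k\ge3$. We assume that $\tr H_j=1$ for all $j$. This can be arranged by scaling the columns of $M$ to sum to one and applying the congruence that makes $\sum_iA_i=I$. It holds automatically for quantum states.

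Let $\cV$ be the space of traceless Hermitian $k$-by-$k$ matrices over $\F$, with inner product $\langle x,y\rangle=\tr(xy)$. Its dimension is $r=(k-1)(1+dk/2)$. We represent a matrix $H$ of unit trace by
\[
b(H)=\frac{H-I/k}{R}\in\cV,\qquad R=\sqrt{1-1/k}.
\]
The rank-one projectors $\psi\psi^*$ give a set $\cP$ of unit vectors, which we call \emph{pure}. The PSD matrices of unit trace give $\cB=\conv(\cP)$. With $b_j=b(H_j)$, the $j$th column of $M$ is $Wb_j+w$, where
\[
(Wx)_i=R\,\tr(A_ix)\quad(x\in\cV),\qquad w_i=\tr(A_i)/k .
\]
We write $\rp=b(\psi\psi^*)$ for the random pure point given by a uniform unit vector $\psi\in\F^k$.

A finite data set cannot contain all pure points. We ask instead that it contain enough of them to imitate three moments of $\rp$.

\begin{assumption}[Near-Separable Matrix]\label{ass1}
The input has columns $\tilde m_j=Wb_j+w+n_j$, where $W$ is injective, $b_j\in\cB$ and $\|n_j\|\le\epsilon$ for all $j$. For some $\delta\ge0$, there exists a random point $\rb$ with values in $\conv(b_1,\dots,b_n)$ such that
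\begin{itemize}
\item[(a)] $\E\|\rb\|^2\ge1-\delta^2$;
\item[(b)] $|\E f(\rb)^2-\E f(\rp)^2|\le\delta\,\E f(\rp)^2$ for every affine $f:\cV\to\R$;
\item[(c)] $\|\E\,\rb^{\otimes3}-\E\,\rp^{\otimes3}\|_F\le\delta\,\|\E\,\rp^{\otimes3}\|_F$.
\end{itemize}
\end{assumption}

The law of $\rb$ is unknown, and adding columns with arbitrary $b_j\in\cB$ preserves the assumption. It holds in the following situations.
\begin{itemize}
\item Some of the $H_j$ form a weighted projective $3$-design, for example the stabilizer states of a system of qubits \cite{KG}. Then $\delta=0$.
\item The columns include $\cO(k^3/\delta^2)$ independent copies of $\rp$; see Corollary~\ref{cor:random}.
\item The convex hull of the $b_j$ contains $(1-t)\cB$, with $0\le t\le1$. Then $\rb=(1-t)\rp$ works with $\delta=3\sqrt t$, and no column has to be pure.
\end{itemize}
If we restrict to diagonal matrices and take $\rp$ uniform on the $k$ diagonal pure points, then (a)--(c) with $\delta=0$ say exactly that the matrix is separable.

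As in \cite{AGKM}, the algorithm is given bounds on the noise and on the conditioning. Besides $k$ and $\F$, it receives $\epsilon$ and numbers $0<\sigma\le\sigma_{\min}(W)$ and $\Lambda\ge\sigma_{\max}(W)$. Throughout the paper,
\[
\eta=\epsilon/\sigma,\qquad \kappa=\Lambda/\sigma,\qquad \theta=\sqrt\eta+\delta .
\]

The factors can only be recovered up to the group $\cG$ of \emph{symmetries} $x\mapsto ZxZ^*$ and $x\mapsto Z\bar xZ^*$, with $Z$ unitary over $\F$. We say that PSD matrices $\hat A_i,\hat H_j$ have \emph{accuracy} $\omega$ if, after one symmetry is applied to all the true factors,
\begin{equation}\label{eq:acc}
\E\sum_{i=1}^m\big(\psi^*(\hat A_i-A_i)\psi\big)^2\le\Lambda^2\omega^2
\quad\text{and}\quad
\sum_{j=1}^n u_j\|\hat H_j-H_j\|_F^2\le\big(1+K(u)\big)\,\omega^2
\end{equation}
for every probability vector $u$, where $K(u)=r\,\lambda_{\max}(\sum_ju_jb_jb_j^T)$. The first quantity is the mean squared error on a pure column. In the second bound, $K(u)=\cO(1)$ for any family of columns whose second moments are at most a constant times those of $\rp$. Since $K(u)\le r$ always, every single $H_j$ is recovered up to $\sqrt{r+1}\,\omega$.

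\subsection{Minimum Volume Ellipsoids}

For NMF, Gillis and Vavasis map the smallest centered ellipsoid containing the data to the unit ball, and then run the successive projection algorithm (SPA).

\begin{theorem}[\cite{GV}]\label{th:gv}
Let the input be $W[I_r,H']+N$ up to a permutation of the columns, where $W\in\R^{r\times r}$ is invertible, $H'\ge0$ has column sums at most one, and the columns of $N$ have norm at most $\epsilon$. If $\epsilon\le\cO(\sigma_{\min}(W)/r^{3/2})$, then preconditioned SPA recovers the columns of $W$ with error $\cO(\epsilon\,\sigma_{\max}(W)/\sigma_{\min}(W))$.
\end{theorem}

The same ellipsoid was used independently by Mizutani \cite{Miz}, and the error bound of Theorem~\ref{th:gv} is tight \cite{BG}.

For PSD factorization, the closest work comes from quantum inference. When $k=2$, the set $\cB$ is a ball, and Dall'Arno et al.\ \cite{DBBT} recover the measurement from the minimum volume ellipsoid. Uniqueness of factorizations of size two is characterized in \cite{DHKM}. For general $k$ and noiseless data, Dall'Arno \cite{Dal} showed that the true measurement minimizes a volume criterion when the states support a $2$-design. This gives neither uniqueness nor an algorithm: the ellipsoid leaves a rotation of $\cV$ undetermined, with $\Theta(k^4)$ parameters, while $\cG$ has only $\Theta(k^2)$. For a related model with random low-rank factors, Soh and Chandrasekaran \cite{SC} proved local convergence of an alternating method.

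To our knowledge, no algorithm polynomial in $k$ was known to recover PSD factors under an assumption of separability type, even without noise.

\subsection{Contribution and Outline of the Paper}

Section~\ref{sec:prec} analyzes a bounded version of the ellipsoidal preconditioning. Section~\ref{sec:cubic} introduces a second semidefinite program (SDP), which learns the cubic form $\tr x^3$ in the preconditioned coordinates. Section~\ref{sec:round} turns this form into matrices and proves the main result:
\begin{quote}[Th.~\ref{th:main}]
Under Assumption~\ref{ass1}, if $\sqrt{\epsilon/\sigma}+\delta\le1/2$, then a polynomial-time algorithm recovers the factors with accuracy $\cO(\sqrt{\epsilon/\sigma}+\delta)$.
\end{quote}
The hidden constant is absolute. Hence the noise may be a constant fraction of $\sigma_{\min}(W)$, with no loss in $k$, $m$, $n$ or $\kappa$, whereas Theorem~\ref{th:gv} loses a factor $r^{3/2}$ in the commutative problem.

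Section~\ref{sec:post} adds a post-processing. For $\epsilon\le\cO(\sigma/r)$ and sufficiently spread pure columns, its error on a pure column is $\cO(\sqrt k\,\epsilon\kappa)$, with no term in $\delta$. Section~\ref{sec:tight} shows that the square root in the main result and the factor $\sqrt k$ are both unavoidable.

Polynomial time means polynomially many arithmetic operations, eigenvalue decompositions and SDPs of polynomial size. As in \cite{GV}, these are taken to be exact.

\subsection{Notation}

The constants in $\cO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. The norm $\|\cdot\|$ is the Euclidean norm for vectors, including elements of $\cV$, and the operator norm for linear maps. For a symmetric trilinear form $T$, we write $T(x)=T(x,x,x)$, and $T[x]$ is the symmetric matrix of $T(x,\cdot,\cdot)$.

With $\alpha=2/d$, the standard moments of the sphere are
\begin{equation}\label{eq:mom}
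\E(\psi^*x\psi)^2=\frac{(\tr x)^2+\alpha\tr x^2}{k(k+\alpha)}\ \ (x=x^*),\qquad
\E(\psi^*x\psi)^3=\frac{2\alpha^2\tr x^3}{k(k+\alpha)(k+2\alpha)}\ \ (x\in\cV).
\end{equation}
We have $\E\rp=0$ and, by \eqref{eq:mom}, $\E\,\rp\rp^T=I/r$. For an affine map $f$ on $\cV$ with linear part $\dot f$, we put
\[
\|f\|_\cP^2=\E\|f(\rp)\|^2=\|\dot f\|_F^2/r+\|f(0)\|^2 .
\]

For $y,z$ in a unit ball, let $\varrho(y,z)=\sqrt{1-\langle y,z\rangle}$, so that $\|y-z\|^2\le2\varrho(y,z)^2$. The function $\varrho$ satisfies the triangle inequality. Indeed, if three points are extended to unit vectors in three new orthogonal directions, then $\sqrt2\varrho$ becomes their distance.

\section{Preconditioning}\label{sec:prec}

From now on, Assumption~\ref{ass1} holds and $\theta\le1/2$. Let $\cE$ be the set of pairs $(Q,q)$, with $Q\in\R^{m\times m}$ symmetric and $q\in\R^m$, such that
\[
\Lambda^{-1}I\preceq Q\preceq\sigma^{-1}I,\qquad \|Q\tilde m_j+q\|\le1+\eta\quad\text{for all }j .
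\]
The preconditioning is an optimal solution of the SDP-representable problem
\begin{equation}\label{sdp1}
\max\ \log\det Q\quad\text{such that}\quad (Q,q)\in\cE .
\end{equation}
The upper bound on $Q$ limits the amplification of the noise. It also makes a reduction to the case $m=r$ unnecessary.

For the analysis, write $W=SO_0$, where $S=(WW^T)^{1/2}$ and $O_0:\cV\to\R^m$ is an isometry onto the range of $W$. \emph{We identify $\cV$ with this subspace of $\R^m$ through $O_0$}, and we let $\Pi$ be the orthogonal projector onto it. The algorithm does not know this identification. The ideal preconditioning is
\[
Q_0=\big(S+\sigma(I-\Pi)\big)^{-1},\qquad q_0=-Q_0w .
\]
It satisfies $Q_0\tilde m_j+q_0=b_j+Q_0n_j$, so it belongs to $\cE$.

By Carath\'eodory's theorem, we may assume that $\rb$ takes finitely many values. Writing each value as a convex combination of the $b_j$ defines a random index $\rj$ with $\E[b_\rj\mid\rb]=\rb$. Polarizing (b) and summing over coordinates gives, for every affine $f:\cV\to\R^m$,
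\begin{equation}\label{eq:pol}
\E\langle\rb,f(\rb)\rangle\ge\E\langle\rp,f(\rp)\rangle-\delta\|f\|_\cP,\qquad
\E\|f(\rb)\|^2\ge\tfrac12\|f\|_\cP^2 .
\end{equation}

The analysis in \cite{GV} compares a trace with a determinant in order to bound every singular value of $QW$. We use the same comparison but only ask for a bound in mean square, which costs no factor of $r$.

\begin{lemma}\label{lem:ell}
Let $(Q,q)\in\cE$ satisfy $\det Q\ge\det Q_0$. Put $f(b)=Q(Wb+w)+q-b$ and $y_j=(Q\tilde m_j+q)/(1+\eta)$. Then
\[
\|f\|_\cP\le5\theta\qquad\text{and}\qquad \E\,\varrho(\rb,y_\rj)^2\le7\theta^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $QQ_0^{-1}$ are positive and their product is at least one, so $\tr(QQ_0^{-1})\ge m$. Since $\sigma\tr(Q(I-\Pi))\le m-r$, we get $\tr(QS)\ge r$. Therefore
\[
\E\langle\rp,f(\rp)\rangle=\tr(QS)/r-1\ge0 .
\]
We have $\|b_j+f(b_j)\|\le1+2\eta$ for all $j$, and by convexity the same holds for $\rb$. Let $\phi=\|f\|_\cP$. Expanding the square and using (a) and \eqref{eq:pol},
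\[
1-\delta^2-2\delta\phi+\phi^2/2\le(1+2\eta)^2\le1+5\eta .
\]
Thus $(\phi-2\delta)^2\le6\delta^2+10\eta$, which gives $\phi\le5\theta$. Finally,
\[
(1+\eta)\,\E\langle\rb,y_\rj\rangle\ge\E\langle\rb,\rb+f(\rb)\rangle-\eta\ge1-\delta^2-\delta\phi-\eta ,
\]
so $\E\varrho(\rb,y_\rj)^2\le2\eta+\delta^2+\delta\phi\le7\theta^2$.
\end{proof}

In what follows, $(Q,q)$ is an optimal solution of \eqref{sdp1}, and $f$ and $y_j$ are as in Lemma~\ref{lem:ell}.

\section{Learning the Cubic Form}\label{sec:cubic}

\subsection{Motivation: Pure Points as Maximizers}

The rotation left open by the ellipsoid is determined by the symmetric trilinear form
\[
T_0(x,y,z)=\tau\,\mathrm{Re}\tr(xyz),\qquad \tau=\frac{kR}{k-2}\in[1,\sqrt6],
\]
which encodes the product $xy+yx$. The scaling gives $T_0(p)=1$ for $p\in\cP$. We extend $T_0$ to $\R^m$ by composing with $\Pi$. By \eqref{eq:mom},
\begin{equation}\label{eq:third}
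\E\,\rp^{\otimes3}=T_0/D,\qquad D=\frac{(k-1)^2(k+\alpha)(k+2\alpha)}{2\alpha^2(k-2)}=\Theta(k^3).
\end{equation}
Taking the inner product with $T_0$ shows that $\|T_0\|_F^2=D$. We put $\mu=D/r=\Theta(k)$.

In view of \eqref{eq:third}, one could try to estimate $T_0$ by a third moment of the data. But the right weights are unknown, and noise can change that moment by order $\eta^3$, whereas the signal has norm $\Theta(k^{-3/2})$. We use instead the known fact that purity is characterized by one quadratic and one cubic equation \cite{JL}. We look for a bounded cubic form that is large at all columns close to the unit sphere. Boundedness is imposed through a sum of squares, as is common for tensor norms \cite{BKS}.

Let $\cT$ be the set of symmetric trilinear forms $T$ on $\R^m$ such that
\begin{itemize}
\item[(T1)] $\|T\|_F^2\le D$;
\item[(T2)] $\|T[x]\|_F^2\le\mu\|x\|^2$ for all $x$;
\item[(T3)] $\|x\|^4-\|T[x]x\|^2$ is a sum of squares of quadratic forms.
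\end{itemize}
This set is SDP representable. If $\bar T$ is the $m$-by-$m^2$ unfolding of $T$, then (T2) says $\|\bar T\|^2\le\mu$. Condition (T3) says that some symmetric $Y\succeq\bar T^T\bar T$ satisfies $(x\otimes x)^TY(x\otimes x)=\|x\|^4$ identically, and a Schur complement makes this linear.

\begin{lemma}\label{lem:T0}
The form $T_0$ belongs to $\cT$.
\end{lemma}

\begin{proof}
We have seen (T1). On $\cV$, the quadratic form $\|T_0[x]\|_F^2$ is invariant under $\cG$, so it is a multiple of $\tr x^2$. Its trace is $D$, so it equals $\mu\|x\|^2$. This gives (T2).

Since $\|x\|^4-\|\Pi x\|^4$ is a sum of squares, it suffices to check (T3) on $\cV$. There, $T_0[x]x=\tau s$ with $s=x^2-\|x\|^2I/k$. Put
\[
a=\frac{s}{k-2}+\frac{\|x\|^2}{2k(k-1)}I ,
\]
and let $G(x)$ be the restriction of $x\otimes x+a\otimes I+I\otimes a$ to the antisymmetric tensors. Its entries are quadratic forms in $x$. Diagonalize $x$ and $a$ together, with eigenvalues $\lambda_i$ and $a_i$. Using $\sum_i\lambda_i=0$ and $\tr x^4=\|s\|^2+\|x\|^4/k$,
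\begin{align*}
\|G(x)\|_F^2=\sum_{i<j}(\lambda_i\lambda_j+a_i+a_j)^2
&=\tfrac12(\|x\|^4-\tr x^4)-2\tr(x^2a)+(k-2)\tr a^2+(\tr a)^2\\
&=\frac{k-2}{2(k-1)}\big(\|x\|^4-\tau^2\|s\|^2\big).
\end{align*}
(In the real case, this is the classical formula for the norm of the Weyl tensor of a hypersurface.)
\end{proof}

\begin{lemma}\label{lem:max}
Let $y,z$ lie in the unit ball of $\R^m$.
\begin{itemize}
\item[(i)] If $T\in\cT$, then $T(y)\le1$ and $\sqrt{1-T(z)}\le\sqrt{1-T(y)}+3\varrho(y,z)$.
\item[(ii)] $\min_{p\in\cP}\varrho(y,p)^2\le1-T_0(y)\le9\min_{p\in\cP}\varrho(y,p)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By (T3), $|T(x,x,x')|\le\|x\|^2\|x'\|$ for all $x,x'$. Let $\gamma=1-T(y)\ge0$, $\varrho=\varrho(y,z)$ and $v=z-y$. Then $\|T[y]y-y\|^2\le2\gamma$, $\|v\|^2\le2\varrho^2$ and $\langle y,v\rangle\ge-\varrho^2$. Hence
\[
T(z)=T(y)+3\langle T[y]y-y,v\rangle+3\langle y,v\rangle+T(v,v,2y+z)\ge1-\gamma-6\sqrt\gamma\varrho-3\varrho^2-6\varrho^2 .
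\]
This is (i). Applied to $T_0$ and the pair $(p,y)$, it gives the upper bound in (ii).

For the lower bound, let $x\in\cV$ be a unit vector. Write its largest eigenvalue as $tR$, and let $p$ be the pure point of a corresponding eigenvector. Then $t=\langle x,p\rangle\in(0,1]$, and
\[
0\le\tr\Big((tRI-x)\big(x+\tfrac{1}{kR}I\big)^2\Big)=\frac tR-\frac2{kR}-\tr x^3 .
\]
Thus $T_0(x)\le(kt-2)/(k-2)\le t$. Choosing $x$ with $\Pi y=\|\Pi y\|x$ gives $T_0(y)\le\|\Pi y\|^3t\le\langle y,p\rangle$.
\end{proof}

\subsection{SDP Formulation for Approximating $T_0$}

Lemma~\ref{lem:ell} only holds on average, so a particular $y_j$ may lie on the unit sphere and yet be far from $\cP$. We therefore let the SDP choose a second ellipsoid, and we require $T(y_j)$ to be close to one only when both ellipsoids send column $j$ near the same unit vector:
\begin{equation}\label{sdp2}
\begin{aligned}
\max\ \log\det Q'\quad\text{such that}\quad&(Q',q')\in\cE,\quad T\in\cT,\\
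&1-T(y_j)\le9\big(1+\eta-\langle y_j,Q'\tilde m_j+q'\rangle\big)\quad\text{for all }j .
\end{aligned}
\end{equation}
Here the $y_j$ are fixed, so the last constraints are linear in $(T,Q',q')$.

\begin{theorem}\label{th:cubic}
Problem \eqref{sdp2} is feasible, and every optimal solution satisfies $\|T-T_0\|_F\le\cO(\theta\sqrt D)$.
\end{theorem}

\begin{proof}
Since $b_j\in\conv(\cP)$, Lemma~\ref{lem:max}(ii) gives
\[
1-T_0(y_j)\le9(1-\langle y_j,b_j\rangle)\le9\big(1+\eta-\langle y_j,Q_0\tilde m_j+q_0\rangle\big).
\]
So $(T_0,Q_0,q_0)$ is feasible, and an optimal solution has $\det Q'\ge\det Q_0$. Lemma~\ref{lem:ell} then applies both to $y_j$ and to $y_j'=(Q'\tilde m_j+q')/(1+\eta)$. By the triangle inequality, $\E\varrho(y_\rj,y'_\rj)^2\le28\theta^2$.

The last constraint of \eqref{sdp2} reads $1-T(y_j)\le9(1+\eta)\varrho(y_j,y_j')^2$. Hence $\E(1-T(y_\rj))\le\cO(\theta^2)$, and Lemma~\ref{lem:max}(i) gives $\E(1-T(\rb))\le\cO(\theta^2)$.

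Let $\Delta=T-T_0$ and $\zeta=\|\Delta\|_F/\sqrt D$. As $T_0(\rb)\le1$, we have $-\E\Delta(\rb)\le\cO(\theta^2)$. By (T1), \eqref{eq:third} and (c),
\[
\zeta^2\le-\frac2D\langle\Delta,T_0\rangle=-2\,\E\Delta(\rp)\le-2\,\E\Delta(\rb)+2\delta\zeta\le\cO(\theta^2)+2\delta\zeta .
\]
Therefore $\zeta\le\cO(\theta)$.
\end{proof}

\section{From the Cubic Form to the Factors}\label{sec:round}

We now look for a linear isometry $O:\cV\to\R^m$ for which
\[
\err(O)=\min_{g\in\cG}\|O-g\|_F/\sqrt r
\]
is small. The construction is a stable version of the Peirce decomposition of a Jordan algebra \cite{FK}.

\subsection{Rounding at One Column}

Let $p_1=b(e_1e_1^*)$. Every $x\in\cV$ has orthogonal coordinates $(t,\xi,X)$ given by
\[
x=t\,p_1+\begin{pmatrix}0&\xi^*/\sqrt2\\ \xi/\sqrt2&X\end{pmatrix},\qquad t\in\R,\quad\xi\in\F^{k-1},\quad X=X^*,\quad\tr X=0 .
\]
We identify $\F^{k-1}$ with $\R^\ell$, where $\ell=d(k-1)$. Then $X$ acts as a real symmetric matrix $X_\R$, with $\|X_\R\|_F^2=d\|X\|_F^2$. If $\F=\C$, let $J$ be the real matrix of multiplication by $\mathrm i$. We have
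\begin{equation}\label{eq:peirce}
T_0(p_1,x,x)=\frac{k\|xe_1\|^2-\|x\|^2}{k-2}=t^2+\frac{\|\xi\|^2}2-\frac{\|X\|_F^2}{k-2}.
\end{equation}
So the eigenvalues of $T_0[p_1]$ are $1$ (once), $1/2$ ($\ell$ times), and nonpositive numbers. Let $V_0\in\R^{m\times\ell}$ be the matrix of $\xi\mapsto(0,\xi,0)$. Its columns are an orthonormal basis of the eigenspace for $1/2$.

The block $X$ is obtained by multiplying elements of this eigenspace. For a form $T$ and a matrix $V=[v_1,\dots,v_\ell]$, define a linear map on traceless symmetric $\ell$-by-$\ell$ matrices by
\[
\cM_{T,V}(Y)=\sum_{a,c}Y_{ac}\,T[v_a]v_c\in\R^m ,
\]
and let $\cM_0=\cM_{T_0,V_0}$. Since $(V_0\chi)^2=\frac12\diag(\|\chi\|^2,\chi\chi^*)$ for $\chi\in\F^{k-1}$, we have $T_0(x,V_0\chi,V_0\chi)=\frac t2\|\chi\|^2+\frac\tau2\chi^TX_\R\chi$. It follows that
\begin{equation}\label{eq:M0}
\cM_0^Tx=\frac\tau2X_\R,\qquad \cM_0(X_\R)=\frac{d\tau}2\,(0,0,X),\qquad\|\cM_0\|\le2 .
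\end{equation}
Algorithm~\ref{alg:round} applies these formulas with $T$ in place of $T_0$.

\begin{algorithm}[ht]
\caption{Rounding a Cubic Form at a Point}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE A symmetric trilinear form $T$ on $\R^m$ and a point $y\in\R^m$.
\ENSURE A linear isometry $O_y:\cV\to\R^m$.
\STATE Let $V$ hold orthonormal eigenvectors of $T[y]$ for its eigenvalues number $2,\dots,\ell+1$, in decreasing order.
\STATE Obtain $\cM$ from $\cM_{T,V}$ by lowering to $2$ all singular values above $2$.
\STATE If $\F=\R$, let $U$ be any $\ell$-by-$\ell$ orthogonal matrix.
\STATE If $\F=\C$, put $B_i=\cM^Te_i$. Let $Y_1$ be a top unit eigenvector of $\cK:Y\mapsto\sum_iB_iYB_i$ on skew-symmetric matrices. From the real Schur form of $Y_1$, get an orthogonal $U$ such that $UJU^T$ is an orthogonal polar factor of $Y_1$.
\STATE Let $F(t,\xi,X)=ty+VU\xi+\frac2{d\tau}\cM(UX_\R U^T)$.
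\STATE Return an isometry nearest to $F$ in the Frobenius norm (a polar factor).
\end{algorithmic}
\end{algorithm}

We use the Davis--Kahan theorem in the following form \cite[Th.~2]{YWS}. Let $V_0$ and $V$ hold orthonormal eigenvectors of symmetric matrices $\Sigma_0$ and $\Sigma$ for the same consecutive eigenvalue indices. If these eigenvalues of $\Sigma_0$ are separated from its other eigenvalues by $\gamma>0$, then $\|VZ-V_0\|_F\le2^{3/2}\|\Sigma-\Sigma_0\|_F/\gamma$ for some orthogonal $Z$.

\begin{lemma}\label{lem:round}
Let $T$ satisfy (T2) and $\|T-T_0\|_F\le\zeta\sqrt D$. There is a matrix $\Gamma\succeq0$ with $\|\Gamma\|\le\cO(1)$ and $\tr\Gamma\le\cO(\zeta^2r)$ such that
\[
\err(O_y)^2\le\cO\big(\|y-p\|^2+p^T\Gamma p\big)\qquad\text{for all }y\in\R^m,\ p\in\cP .
\]
\end{lemma}

\begin{proof}
Let $\Delta=T-T_0$, and define symmetric matrices $\Gamma_1$ and $\Gamma$ by
\[
z^T\Gamma_1z=\|\Delta[z]\|_F^2,\qquad z^T\Gamma z=\frac1k\,z^T\Gamma_1z+\frac4{k^2}\tr\big(\Gamma_1T_0[z]^2\big).
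\]
We have $\|\Gamma_1\|\le4\mu$ and $\tr\Gamma_1\le\zeta^2D$. By (T2) for $T_0$, we also have $\tr T_0[z]^2\le\mu\|z\|^2$ and $\sum_iT_0[e_i]^2\preceq\mu I$. This gives the two bounds on $\Gamma$.

Fix $y$ and $p$, and let $\nu^2=\|y-p\|^2+p^T\Gamma p$. Composing the identification $O_0$ with a symmetry, we may assume $p=p_1$.

\emph{Step 1: the eigenspace.} By (T2),
\[
\|T[y]-T_0[p]\|_F\le\sqrt\mu\,\|y-p\|+\|\Delta[p]\|_F\le\cO(\nu\sqrt k).
\]
By \eqref{eq:peirce} and Davis--Kahan, $\|VZ-V_0\|_F\le\cO(\nu\sqrt k)$ for some orthogonal $Z$. Replacing $(V,U)$ by $(VZ,Z^TU)$ gives another valid run of the algorithm with the same $F$, so we may assume $Z=I$.

\emph{Step 2: the products.} Since $V_0V_0^T\preceq4T_0[p]^2$,
\[
\|\cM_{\Delta,V_0}\|_F^2\le\tr(\Gamma_1V_0V_0^T)\le k^2\nu^2 .
\]
Changing $V$ to $V_0$ in one argument at a time and using (T2),
\[
\|\cM_{T,V}-\cM_{T,V_0}\|_F\le2\sqrt\mu\,\|V-V_0\|_F\le\cO(\nu k).
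\]
Line 2 is the projection onto a convex set which contains $\cM_0$, by \eqref{eq:M0}. Hence $\|\cM-\cM_0\|_F\le\cO(\nu k)$.

\emph{Step 3: the complex structure.} We claim that $\|U-U_0\|_F\le\cO(\nu\sqrt k)$ for some unitary or antiunitary map $U_0$ of $\F^{k-1}$. If $\F=\R$, take $U_0=U$.

Let $\F=\C$, and let $\cK_0$ be built from $\cM_0$ as in line 4. By \eqref{eq:M0}, $\cK_0(Y)=\frac{\tau^2}4\sum_XX_\R YX_\R$, where $X$ runs over an orthonormal basis of the traceless Hermitian matrices of order $k-1$. For every complex matrix $C$ of that order,
\[
\sum_XXCX=(\tr C)I-\frac C{k-1},\qquad \sum_XXC\bar X=C^T-\frac C{k-1}.
\]
A real skew-symmetric $Y$ is the sum of a map $\xi\mapsto C\xi$ with $C^*=-C$ and a map $\xi\mapsto C'\bar\xi$ with $C'^T=-C'$. So the eigenvalues of $\frac4{\tau^2}\cK_0+\frac1{k-1}I$ are $k-1$ on the line spanned by $J$, and $0$ or $-1$ on its complement. The top eigenvalue of $\cK_0$ therefore has gap $\Omega(k)$.

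The entries of $\sum_iB_i\otimes B_i$ are a rearrangement of those of $\sum_i\mathrm{vec}(B_i)\mathrm{vec}(B_i)^T$, which represents $\cM^T\cM$. Hence
\[
\|\cK-\cK_0\|_F\le\|\cM^T\cM-\cM_0^T\cM_0\|_F\le4\|\cM-\cM_0\|_F\le\cO(\nu k).
\]
By Davis--Kahan, $\|\sqrt\ell\,Y_1-sJ\|_F\le\cO(\nu\sqrt k)$ for a sign $s$. Since $UJU^T$ is an orthogonal matrix nearest to $\sqrt\ell\,Y_1$, we get $\|UJ-sJU\|_F\le\cO(\nu\sqrt k)$.

The map $U'=(U-sJUJ)/2$ is complex linear if $s=1$ and antilinear if $s=-1$, and $\|U-U'\|_F=\frac12\|UJ-sJU\|_F$. Let $U_0$ be a unitary or antiunitary polar factor of $U'$. It is an orthogonal matrix nearest to $U'$, so $\|U-U_0\|_F\le2\|U-U'\|_F$. This proves the claim.

\emph{Step 4: conclusion.} The map $g:(t,\xi,X)\mapsto(t,U_0\xi,U_0XU_0^{-1})$ belongs to $\cG$. By \eqref{eq:M0},
\[
g(t,\xi,X)=tp+V_0U_0\xi+\tfrac2{d\tau}\cM_0(U_0X_\R U_0^T).
\]
We compare this with $F$ term by term. Steps 1--3 and the bound $\|U\otimes U-U_0\otimes U_0\|_F\le2\sqrt\ell\,\|U-U_0\|_F$ give $\|F-g\|_F\le\cO(\nu k)$. Finally, $\|O_y-g\|_F\le2\|F-g\|_F$ and $k=\Theta(\sqrt r)$.
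\end{proof}

\subsection{Recognizing a Good Isometry}

Lemma~\ref{lem:round} will show that rounding succeeds at some column. The next result tells us how to recognize a success. For an isometry $O:\cV\to\R^m$, let $T_O$ be the form with $T_O(x)=\tau\tr((O^Tx)^3)$. It can be computed from $O$, and it belongs to $\cT$ by Lemma~\ref{lem:T0}.

\begin{theorem}\label{th:rigid}
For every linear isometry $O:\cV\to\R^m$, the number $\zeta=\|T_O-T_0\|_F/\sqrt D$ satisfies $\zeta/3\le\err(O)\le\cO(\zeta)$.
\end{theorem}

\begin{proof}
For $g\in\cG$ we have $T_g=T_0$. Changing $O$ to $g$ in one argument at a time gives $\|T_O-T_0\|_F\le3\sqrt\mu\,\|O-g\|_F$, which is the lower bound.

For the upper bound, run Algorithm~\ref{alg:round} on $T_O$ and $y=O\rp$. If $\cV$ is identified with a subspace through $O$ instead of $O_0$, Lemma~\ref{lem:round} applies with zero error. So $O_y=Og$ for some $g\in\cG$, and $\err(O_y)=\err(O)$.

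Now apply Lemma~\ref{lem:round} with the original identification. By Lemma~\ref{lem:max}(ii), some $p\in\cP$ has $\|y-p\|^2\le2(1-T_0(y))$. Since $\|\Gamma\|\le\cO(1)$,
\[
\err(O)^2\le\cO\big(1-T_0(y)+y^T\Gamma y\big).
\]
Take expectations. By \eqref{eq:third}, $\E T_0(y)=\langle T_0,T_O\rangle/D=1-\zeta^2/2$. Moreover $\E\,y^T\Gamma y\le\tr\Gamma/r\le\cO(\zeta^2)$.
\end{proof}

\begin{remark}[Stability of Wigner's theorem]
By Lemma~\ref{lem:max}(ii), $\zeta^2\le9\,\E\dist(O\rp,\cP)^2$. So a linear isometry that keeps pure states nearly pure on average is close to a symmetry, with a constant independent of the dimension. For the different question of nonlinear maps in the uniform norm, dimension-free bounds fail \cite{CW}.
\end{remark}

\subsection{Robustness of the Factorization}

\begin{algorithm}[ht]
\caption{Near-Separable PSD Factorization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Columns $\tilde m_1,\dots,\tilde m_n$ satisfying Assumption~\ref{ass1}, and $k,\F,\epsilon,\sigma,\Lambda$.
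\ENSURE PSD matrices $\hat A_1,\dots,\hat A_m,\hat H_1,\dots,\hat H_n$.
\STATE Solve \eqref{sdp1} and put $y_j=(Q\tilde m_j+q)/(1+\eta)$.
\STATE Solve \eqref{sdp2} to obtain $T$.
\STATE Run Algorithm~\ref{alg:round} on $(T,y_j)$ for every $j$. Keep the output $O$ that minimizes $\|T_O-T\|_F$.
\STATE Put $z_j=O^T(Q\tilde m_j+q)$ and $\hat a(b)=Q^{-1}(Ob-q)$.
\STATE Let $b(\hat H_j)$ be the point of $\cB$ nearest to $z_j$. Let $\hat A_i$ minimize $\E(\psi^*A\psi-\hat a_i(\rp))^2$ over $A\succeq0$, using \eqref{eq:mom}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let the input satisfy Assumption~\ref{ass1} with $\sqrt{\epsilon/\sigma}+\delta\le1/2$. Then Algorithm~\ref{alg:main} runs in polynomial time and has accuracy $\cO(\sqrt{\epsilon/\sigma}+\delta)$. In particular, if $\epsilon=\delta=0$, it returns the true factors up to a symmetry.
\end{theorem}

\begin{proof}
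All the SDPs and matrices involved have polynomial size. By Theorem~\ref{th:cubic}, Lemma~\ref{lem:round} applies to $T$ with $\zeta\le\cO(\theta)$. Since $\rb\in\conv(\cP)$, there is $p\in\cP$ with $\varrho(y_\rj,p)\le\varrho(y_\rj,\rb)$. This point is within $\cO(\varrho(y_\rj,\rb))$ of both $y_\rj$ and $\rb$. Hence, by Lemma~\ref{lem:ell} and (b),
\[
\E\,\err(O_{y_\rj})^2\le\cO\big(\E\varrho(y_\rj,\rb)^2+\E\,\rb^T\Gamma\rb\big)\le\cO(\theta^2+\tr\Gamma/r)\le\cO(\theta^2).
\]
So one of the candidates in line 3 has error $\cO(\theta)$. By Theorems~\ref{th:cubic} and~\ref{th:rigid}, its form is within $\cO(\theta\sqrt D)$ of $T$. The form of the selected $O$ is at least as close to $T$, so it is within $\cO(\theta\sqrt D)$ of $T_0$. Theorem~\ref{th:rigid} now gives $\err(O)\le\cO(\theta)$.

After applying a symmetry to the true factors, we may assume that $\err(O)$ is attained at the identity. Let $a(b)=Wb+w$ and $e(b)=f(b)+b-Ob$. Then $\|e\|_\cP\le\cO(\theta)$, and
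\begin{equation}\label{eq:z}
a-\hat a=Q^{-1}e,\qquad z_j=b_j+O^Te(b_j)+O^TQn_j .
\end{equation}
Thus $\|\hat a-a\|_\cP\le\cO(\Lambda\theta)$ and $\|z_j-b_j\|\le\|e(b_j)\|+\eta$. For every probability vector $u$,
\[
\sum_ju_j\|e(b_j)\|^2\le2K(u)\|\dot e\|_F^2/r+2\|e(0)\|^2\le2(1+K(u))\|e\|_\cP^2 .
\]
Line 5 consists of projections onto convex sets containing the true factors, in the norms used in \eqref{eq:acc}. It does not increase the errors.
\end{proof}

\begin{remark}[Quantum calibration]
If $A_i=\frac km\phi_i\phi_i^*$ and the unit vectors $\phi_i$ form a $2$-design, then \eqref{eq:mom} shows that the singular values of $W$ and the norms of the columns are all $\Theta(m^{-1/2})$. Theorem~\ref{th:main} then allows a constant relative error in every observed distribution. By the third example after Assumption~\ref{ass1}, it also allows a constant amount of depolarization in the states.
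\end{remark}

\section{Post-Processing}\label{sec:post}

\subsection{An Error Linear in the Noise}

When the pure columns are not concentrated near a quadric section of $\cP$, small errors can be reduced further.

\begin{assumption}\label{ass2}
The point $\rb$ of Assumption~\ref{ass1} takes values in $\cP$. For some $\beta\in(0,1]$, every real polynomial $h$ of degree at most two on $\cV$ satisfies $\E|h(\rb)|\ge\beta\,(\E h(\rp)^2)^{1/2}$.
\end{assumption}

The same inequality then holds for vector-valued $h$. Indeed, let $\gamma$ be a standard Gaussian vector and $\Sigma=\E\,h(\rp)h(\rp)^T$. Then
\begin{equation}\label{eq:vec}
\E\|h(\rb)\|=\sqrt{\pi/2}\;\E|\langle\gamma,h(\rb)\rangle|\ge\beta\sqrt{\pi/2}\;\E(\gamma^T\Sigma\gamma)^{1/2}\ge\beta\,(\E\|h(\rp)\|^2)^{1/2},
\end{equation}
where the last step uses the concavity of the square root in an eigenbasis of $\Sigma$.

The post-processing consists of two more SDPs, solved between lines 4 and 5 of Algorithm~\ref{alg:main}.
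\begin{enumerate}
\item Maximize $\tr\dot L$ over affine maps $L:\cV\to\cV$ with $\|\dot L\|\le2$ and $\dist(L(z_j),\cB)\le2\eta$ for all $j$.
\item Minimize $\max_j\|\hat a(L(z_j))-\tilde m_j\|$ over affine maps $\hat a:\cV\to\R^m$ whose linear part has norm at most $2\Lambda$.
\end{enumerate}
Line 5 is then applied to this $\hat a$ and to the points $L(z_j)$.

For $p=b(P)$ with $P=\psi\psi^*$, let $N_p(x)=Px+xP-x$. In an orthonormal basis starting with $\psi$, this is the block matrix $\diag(x_{11},-x_{22})$. So $\|N_p(x)\|_F$ is the length of the component of $x$ normal to $\cP$ at $p$. The following inequality of Korn type is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:korn}
If an affine map $e:\cV\to\cV$ is orthogonal, for $\|\cdot\|_\cP$, to the Lie algebra of $\cG$, then $\|e\|_\cP^2\le\cO(k)\,\E\|N_\rp(e(\rp))\|_F^2$.
\end{lemma}

\begin{theorem}\label{th:post}
There is an absolute constant $c>0$ such that, under Assumptions~\ref{ass1} and~\ref{ass2} with $\sqrt{\epsilon/\sigma}+\delta\le c\beta/k$, the post-processed algorithm has accuracy $\cO(\sqrt k\,\epsilon/(\beta\sigma))$. In particular, its root mean square error on a pure column is $\cO(\sqrt k\,\epsilon\kappa/\beta)$.
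\end{theorem}

\begin{proof}
By \eqref{eq:z}, $z_j$ is within $\eta$ of $\Phi_0(b_j)$, where $\Phi_0$ is affine and $\|\Phi_0-I\|_\cP\le\cO(\theta)$. For $c$ small, $\|\dot\Phi_0-I\|_F\le1/2$. So $Y=\dot\Phi_0^{-1}$ satisfies $\|Y\|\le2$ and $\|Y-I\|_F\le\cO(\theta\sqrt r)$, and $g\Phi_0^{-1}$ is feasible in step 1 for every $g\in\cG$. Let $L$ be optimal and $\Phi=L\Phi_0$. Then
\begin{equation}\label{eq:opt}
\dist(\Phi(b_j),\cB)\le4\eta\ \text{ for all }j,\qquad \tr\big((\dot\Phi-g)Y\big)\ge0\ \text{ for all }g\in\cG .
\end{equation}

We first show that $\phi=\|\Phi-I\|_\cP$ is small. Taking $g=I$ in \eqref{eq:opt} gives $\tr(\dot\Phi-I)/r\ge-\cO(\theta\phi)$. Expanding $\E\|\Phi(\rb)\|^2\le(1+4\eta)^2$ with \eqref{eq:pol}, we get $\phi^2\le\cO(\theta\phi+\eta)$. Hence $\phi\le\cO(\theta)$.

Let $g\in\cG$ be nearest to $\Phi$, and write $\Phi=g(I+e)$. Then $e$ is orthogonal to the Lie algebra of $\cG$, and $\|g-I\|_\cP\le2\phi$. By \eqref{eq:opt}, $\tr(\dot eYg)\ge0$. Since $\|Yg-I\|_F\le\cO(\theta\sqrt r)$, we get $\tr\dot e/r\ge-\cO(\theta)\|e\|_\cP$. By \eqref{eq:pol},
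\[
-\E\langle\rb,e(\rb)\rangle\le\cO(\theta)\|e\|_\cP .
\]

Next we use positivity. Let $p=b(\psi\psi^*)$ and $x=b(H)-p$, where $H\succeq0$ has unit trace. In a basis starting with $\psi$, we have $\|H_{22}\|_F\le\tr H_{22}=1-H_{11}$. Therefore
\[
\|N_p(x)\|_F\le\sqrt2\,(1-H_{11})/R\le-\sqrt2\,\langle p,x\rangle .
\]
The point $\rb+e(\rb)$ is within $4\eta$ of $\cB$, so
\[
\E\|N_\rb(e(\rb))\|_F\le-\sqrt2\,\E\langle\rb,e(\rb)\rangle+10\eta\le\cO(\theta)\|e\|_\cP+10\eta .
\]
The map $p\mapsto N_p(e(p))$ has degree two. By \eqref{eq:vec} and Lemma~\ref{lem:korn}, the left-hand side is at least $\Omega(\beta/\sqrt k)\|e\|_\cP$. For $c$ small, this gives $\|\Phi-g\|_\cP=\|e\|_\cP\le\cO(\sqrt k\,\eta/\beta)$.

It remains to treat step 2. We have $\|L(z_j)-\Phi(b_j)\|\le2\eta$ and, for $c$ small, $\|\dot\Phi^{-1}\|\le2$. With $a(b)=Wb+w$, the map $a\Phi^{-1}$ is feasible and has value at most $4\Lambda\eta+\epsilon\le5\Lambda\eta$. So $\|\hat a\Phi(b_j)-a(b_j)\|\le10\Lambda\eta$ for all $j$, and \eqref{eq:pol} gives $\|\hat a\Phi-a\|_\cP\le15\Lambda\eta$. Hence
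\[
\|\hat ag-a\|_\cP\le15\Lambda\eta+2\Lambda\|e\|_\cP,\qquad\|L(z_j)-gb_j\|\le\|e(b_j)\|+2\eta ,
\]
and we conclude as in Theorem~\ref{th:main}.
\end{proof}

\subsection{Random Pure Columns}

We need the hypercontractive inequality on the sphere \cite{Beck}: a polynomial $h$ of degree at most $t$ in the real coordinates of $\psi$ satisfies
\begin{equation}\label{eq:hyper}
(\E h^4)^{1/4}\le3^{t/2}(\E h^2)^{1/2}.
\end{equation}

\begin{corollary}\label{cor:random}
There are absolute constants $c,C>0$ with the following property. Suppose that $s$ of the $b_j$ are independent copies of $\rp$. The other $b_j\in\cB$, the order of the columns, the $A_i$ (with $W$ injective) and the noise may be chosen afterwards by an adversary. Each statement below holds with probability at least $0.99$.
\begin{itemize}
\item[(i)] If $s\ge Ck^3$ and $\epsilon\le c\sigma$, then Algorithm~\ref{alg:main} has accuracy $\cO(\sqrt{\epsilon/\sigma}+\sqrt{k^3/s})$.
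\item[(ii)] If $s\ge Ck^5$ and $\epsilon\le c\sigma/r$, then the post-processed algorithm has accuracy $\cO(\sqrt k\,\epsilon/\sigma)$. It is exact when $\epsilon=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\rb$ be uniform on the $s$ random points, and let $\delta$ be a large constant times $\sqrt{k^3/s}$. Condition (a) is clear. The square of the left-hand side of (c) has mean at most $1/s$, so (c) follows from \eqref{eq:third} and Markov's inequality. The vector $(1,\sqrt r\,\rp)$ has identity second moment and squared norm $r+1$. By the matrix Chernoff bound \cite{Tropp}, (b) fails with probability at most $2(r+1)\exp(-\delta^2s/(3r+3))$. This proves (i).

For (ii), it remains to check Assumption~\ref{ass2} with an absolute $\beta$, which we do by the small-ball method \cite{Men}. By \eqref{eq:hyper} and the Paley--Zygmund inequality, for $\deg h\le2$ the set $\{|h|\ge\frac12(\E h(\rp)^2)^{1/2}\}$ has probability at least an absolute constant $c_0$. These sets are unions of two halfspaces in the monomials of degree at most two, so their VC dimension is $\cO(r^2)$. By the Vapnik--Chervonenkis theorem, once $s$ exceeds a large multiple of $r^2$, all their empirical measures are at least $c_0/2$ with probability $0.999$. Thus $\beta=c_0/4$ works, and Theorem~\ref{th:post} applies.
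\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

The noise level in Theorem~\ref{th:main} is optimal up to a constant: if $W$ is $\sigma$ times an isometry and $\epsilon=\sigma$, the noise can make all columns equal. The error bounds are optimal too. The obstruction, which has no counterpart in Theorem~\ref{th:gv}, is that a nonunitary congruence can almost preserve the trace of a typical pure state.

\begin{theorem}\label{th:lower}
Let $k\ge4$ be even and $0<\epsilon\le1$. There is an input with two decompositions, both satisfying Assumptions~\ref{ass1} and~\ref{ass2} with $\delta=0$, $\beta=1/81$, $\sigma=1/2$ and $\Lambda=2$, such that any output with accuracy $\omega$ for both has
\[
\omega\ge\Omega\big(\min\{\sqrt\epsilon,\sqrt k\,\epsilon\}\big).
\]
\end{theorem}

\begin{proof}
Let $Z=\diag(I_{k/2},-I_{k/2})$ and $t=\psi^*Z\psi$. By \eqref{eq:mom}, $\E t^2\le2/k$. We first construct a design on which $t$ is always small. We can write
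\[
\psi=\big(\sqrt{(1+t)/2}\;\psi_1,\ \sqrt{(1-t)/2}\;\psi_2\big),
\]
where $\psi_1,\psi_2$ are uniform unit vectors and $t,\psi_1,\psi_2$ are independent. Averaging a polynomial of degree at most $8$ in $\psi\psi^*$ over $\psi_1,\psi_2$ gives a polynomial of degree at most $8$ in $t$. So its mean is unchanged if the law of $t$ is replaced by its five-point Gauss quadrature, which is exact up to degree $9$.

If $t_i$ is a node and $\pi_i$ is its Lagrange polynomial, then $t_i\,\E\pi_i(t)^2=\E\,t\,\pi_i(t)^2$. By Cauchy--Schwarz and \eqref{eq:hyper}, $|t_i|\le\cO(1/\sqrt k)$. Carath\'eodory's theorem now gives a random point $\rb$ with finite support $\cP_0\subset\cP$, on which $|t|\le\cO(1/\sqrt k)$, and with the moments of $\rp$ up to degree $8$. It satisfies (a)--(c) with $\delta=0$. It satisfies Assumption~\ref{ass2} with $\beta=1/81$, by \eqref{eq:hyper} and H\"older's inequality $\E|h|\ge(\E h^2)^{3/2}/(\E h^4)^{1/2}$.

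Let $0<s\le1/4$, and define an affine map of $\cV$ by
\[
G(x)=Zx+xZ-\tfrac2k\tr(Zx)I+\tfrac2{kR}Z .
\]
Then $\|\dot G\|\le2$, and $G(p)=(ZP+PZ-2tI/k)/R$ for $p=b(P)\in\cP$. For $p\in\cP_0$, consider the pure points
\[
p^\pm=b\Big(\frac{(I\pm sZ)P(I\pm sZ)}{1\pm2st+s^2}\Big)=p\pm sG(p)+\cO\big(s^2+s/\sqrt k\big).
\]
Take $m=r$, and let the input consist of the columns $p$ and $p^+$ for $p\in\cP_0$. The first decomposition uses the identity map, the points $p$ and $p^+$, and no noise. The second uses the map $I+sG$ and the points $p^-$ and $p$. Its noise is $\cO(s^2+s/\sqrt k)$, which is at most $\epsilon$ when $s$ is a small constant times $\min\{\sqrt\epsilon,\sqrt k\,\epsilon\}$. Both families of points contain $\cP_0$. Adding a large constant to all entries makes the $A_i$ of both decompositions PSD, without changing the linear parts.

The map $I+s\dot G$ multiplies by $1+2s$ the traceless matrices supported on the first diagonal block. They form a subspace of dimension $\Omega(r)$. So this map is at Frobenius distance $\Omega(s\sqrt r)$ from every isometry, and the first inequality of \eqref{eq:acc} can hold for both decompositions only if $\omega\ge\Omega(s)$.
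\end{proof}

\section{Conclusion and Further Work}

We have shown that separability makes PSD factorization solvable in polynomial time, over both the real and the complex numbers. The minimum volume ellipsoid recovers the hidden inner product, and a second SDP recovers the hidden matrix product. The resulting algorithm tolerates noise of order $\sigma_{\min}(W)$ in every dimension, and its error has the optimal dependence on the noise.

Three questions remain. First, \eqref{sdp2} has a matrix variable of order $m^2$, and we have not tested it numerically; a practical version would need a cheaper substitute for (T3). Second, Corollary~\ref{cor:random} uses $\cO(k^3)$ or $\cO(k^5)$ random pure columns, while $\cV$ has dimension $\Theta(k^2)$, and we do not know how many a polynomial-time algorithm needs. Third, Assumption~\ref{ass1} refers to factors of unit trace and is not invariant under general congruences. It would be interesting to recover the factors when the columns have been rescaled by unknown positive numbers and the normalization in which the assumption holds is lost.

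\appendix

\section{Proof for Lemma~\ref{lem:korn}}\label{app}

\begin{proof}
Let $\nu^2=\E\|N_\rp(e(\rp))\|_F^2$ and $P=\psi\psi^*$.

\emph{The case $k<20$.} Only finitely many spaces are involved, each of finite dimension, so it suffices to show that $\nu=0$ implies $e=0$. If $\nu=0$, the affine vector field $e$ is tangent to the compact manifold $\cP$, and its flow consists of affine bijections of $\cB$. These extend to trace-preserving linear automorphisms of the PSD cone. Every linear automorphism of the cone is a congruence, possibly composed with conjugation \cite{FK,Sch}, so the flow lies in $\cG$. Hence $e$ belongs to the Lie algebra of $\cG$, and $e=0$.

\emph{The case $k\ge20$.} Let $E$ be the real-linear map on Hermitian matrices with $E(P)=e(\rp)$. Give such maps the norm $\|E\|_\cP^2=\E\|E(P)\|_F^2$. For $C\in\F^{k\times k}$, let $L_C(P)=CP+PC^*$. The Lie algebra of $\cG$ corresponds to the skew-Hermitian $C$. Decompose
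\[
E=L_B+E_1,\qquad E_1\perp L_C\quad\text{for all }C .
\]
If $B'$ is Hermitian and $C$ is skew-Hermitian, then
\[
\langle L_{B'},L_C\rangle=2\,\mathrm{Re}\,\E\big[\psi^*B'C\psi+(\psi^*B'\psi)(\psi^*C\psi)\big]=0 .
\]
By the hypothesis on $e$, we may therefore take $B$ Hermitian.

Let $\gamma$ be a standard Gaussian vector in $\F^k=\R^{dk}$, and let $G(\gamma)=E_1(\gamma\gamma^*)\gamma$. The orthogonality of $E_1$ and homogeneity give $\mathrm{Re}\,\E\,(C\gamma)^*G(\gamma)=0$ for all $C$. If $\F=\C$, the substitution $\gamma\mapsto\mathrm i\gamma$ shows that $G$ is also orthogonal to the antilinear maps. So each real coordinate of $G$ is a cubic form orthogonal to all linear functions, that is, a combination of Hermite polynomials of degree three. Its second moment is then six times the squared norm of its symmetric coefficient tensor.

The coefficient tensor of $G$ is the symmetrization of $(x,y,z)\mapsto E_1\big(\frac12(xy^*+yx^*)\big)z$. Before symmetrization, its squared norm is $d^2\|E_1\|_F^2$. Since $\E\|\gamma\|^6\ge(dk)^3$, formula \eqref{eq:mom} gives
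\[
\E\|E_1(P)\psi\|^2\le\frac{6\|E_1\|_F^2}{dk^3}\le\frac{3(k+\alpha)}{k^2}\|E_1\|_\cP^2\le\frac14\|E_1\|_\cP^2 .
\]
Every Hermitian $X$ satisfies $\|X\|_F^2\le\|(I-P)X(I-P)\|_F^2+2\|X\psi\|^2$. Moreover, $E(P)$ and $E_1(P)$ have the same compression to $\psi^\perp$. Hence $\|E_1\|_\cP^2\le\nu^2+\frac12\|E_1\|_\cP^2$, that is, $\|E_1\|_\cP^2\le2\nu^2$.

Finally, $2\psi^*B\psi=\psi^*E(P)\psi-\psi^*E_1(P)\psi$ has second moment $\cO(\nu^2)$. By \eqref{eq:mom}, $\|B\|_F^2\le\cO(k^2\nu^2)$. Therefore
\[
\|e\|_\cP^2=\|L_B\|_\cP^2+\|E_1\|_\cP^2\le4\|B\|_F^2/k+2\nu^2\le\cO(k\nu^2). \qedhere
\]
\end{proof}

\end{document}
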